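# Simultaneous Identification-Robust Testing over All Admissible Weights in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo (2026) tests the slope of an endogenous functional linear model by applying a weight to a Hilbert-valued moment process. All admissible weights share one critical value. We ask which critical value is needed if the weight is chosen after seeing the data. For exchangeable, sign-symmetric moments, the tail of the maximal statistic lies between one and two times the tail of the top eigenvalue of a small matrix built from the cycles of a random permutation. This holds for every sample size and dimension, needs no moment condition, and has optimal constants. For weakly dependent moments we derive the limit law. The maximum grows like $\frac12\lambda_1\log T$, where $\lambda_1$ is the largest eigenvalue of the long-run covariance. If $\lambda_1$ is simple, it fluctuates like the larger of two normal variables with an explicit correlation, about $-0.594$. These results give a feasible test that is valid however the weight is selected.

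## 1 Introduction

In the functional linear model (FLM), a scalar response depends on a regressor taking values in a Hilbert space $\mathcal H$:
$$y_t=\langle X_t,\theta\rangle+u_t. \tag{1.1}$$
When $X_t$ is endogenous, inference uses an auxiliary variable $Z_t$ that is uncorrelated with $u_t$ (Florens and Van Bellegem, 2015). Seo (2026) tests $H_0:\theta=\theta_0$ without any relevance condition on $Z_t$. His statistics are squared norms of weighted integrals of a partial-sum process, normalized so that each fixed weight has the same limiting null law.

Under constant relevance, Seo shows that all the weight should be placed at the endpoint. If relevance fades during the sample, another admissible weight gives a larger signal, and the best one depends on an unknown profile. (See Magnusson and Mavroeidis, 2014, on instability as a source of identification.) It is then natural to search over weights. Armstrong and Kolesár (2018) adjust for a comparable search over bandwidths. Here the class searched is infinite-dimensional, and maximizing over it is a nonconvex problem.

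The one-sided scalar version of the problem is classical. The maximum is then the squared norm of an isotonic regression. Its law is described by the cycles of a random permutation (Sparre Andersen, 1953–54; Spitzer, 1956; Abramson and Pitman, 2011), and statistics of this kind are asymptotically normal on a logarithmic scale (Groeneboom and Pyke, 1983). Wu, Woodroofe and Mentz (2001) treat a penalized version under dependence.

For vectors one must also maximize over a direction, and the isotonic blocks change with that direction. Tube and Euler characteristic methods approximate the far tail of such maxima for finite-dimensional Gaussian data (Kuriki, 2005; Taylor and Worsley, 2008). Kabluchko, Vysotsky and Zaporozhets (2017) prove a distribution-free theorem for vector random walks, but it concerns the event that the convex hull contains the origin. We know of no earlier two-sided distribution-free bound, and no limit law, for the maximum studied here.

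We make three contributions. First, we show that the cycle description survives in every Hilbert space up to a factor of two, which yields a finite-sample test. Second, we find the limit law of the maximum under Seo's dependence condition, for every nonzero long-run covariance. Third, we give a feasible critical value whose simulation requires only eigenvalues of matrices of order about $\frac12\log T$.

Section 2 defines the maximal statistic, Section 3 gives its null distribution, and Section 4 treats feasible critical values. Section 5 concludes. Proofs are in the Supplement.

## 2 Functional linear model and the weighted class

Let $\mathcal H$ be a real separable Hilbert space, and write $(a\otimes b)(\cdot)=\langle a,\cdot\rangle b$. The Euclidean norm is $|\cdot|$, and $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$.

### 2.1 Model formulation

Put
$$\eta_t=Z_t(y_t-\langle X_t,\theta_0\rangle),\qquad U_t=\eta_1+\dots+\eta_t,\qquad \widetilde S(r)=U_{\lfloor Tr\rfloor}/T .$$
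Under $H_0$ we have $\eta_t=Z_tu_t$, so the null results below do not depend on the relevance of $Z_t$. Only the asymptotic results use the following condition.

**Assumption 1.** (i) $\eta_t=\mathfrak G(e_t,e_{t-1},\dots)$ for i.i.d. $e_t$, with $\mathbb E\eta_t=0$ and $\|\eta_t\|_p<\infty$ for some $p\in(2,3)$. (ii) $\sum_j\beta_j<\infty$, where $\beta_j$ is the $L^p$ norm of the change in $\eta_t$ when $e_{t-j},e_{t-j-1},\dots$ are replaced by independent copies. (iii) $\Lambda=\sum_{s\in\mathbb Z}\mathbb E[\eta_t\otimes\eta_{t-s}]\ne0$.

Under $H_0$, parts (i) and (ii) are supplied by Lemma F.2 of Seo (2026). Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the trace-class operator $\Lambda$, and let $m$ be the multiplicity of $\lambda_1$.

### 2.2 The maximal statistic

Let $\mu$ be Lebesgue measure on $[0,1]$, or the measure with mass $r_i-r_{i-1}$ at each point $r_i$ of a partition $0=r_0<\dots<r_N=1$. A pair $(w,\mu)$ is *admissible* if $w$ is continuous, $w\ge0$ and $\int rw\,d\mu>0$. Seo's statistic is $\|\sqrt T g_w(\widetilde S)\|^2$, where
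$$g_w(f)=C_w\int fw\,d\mu,\qquad C_w^{-2}=\int F_w^2\,d\mu,\qquad F_w(s)=\int_{[s,1]}w\,d\mu .$$
We study its supremum over all admissible pairs. By Lemma A.1, this is
$$\mathcal S_T=\max_{x\in\mathcal K,\ |x|=1}\Big\|\sum_{t=1}^Tx_t\eta_t\Big\|^2,\qquad \mathcal K=\{x\in\mathbb R^T:x_1\ge\dots\ge x_T\ge0\}. \tag{2.1}$$
A critical value for $\mathcal S_T$ is valid under every rule for choosing the weight. The user therefore does not need to find the global maximizer.

## 3 Simultaneous tests

### 3.1 Finite-sample bounds

Independently of the data, draw a uniform permutation of $\{1,\dots,T\}$ and keep each of its cycles independently with probability $1/2$. For a cycle $\gamma$ of length $|\gamma|$, let $U_\gamma=\sum_{t\in\gamma}\eta_t$. Define
$$\mathcal R_T=\lambda_{\max}\Big(\sum_{\gamma\text{ kept}}\frac{U_\gamma\otimes U_\gamma}{|\gamma|}\Big), \tag{3.1}$$
with $\mathcal R_T=0$ if no cycle is kept.

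The number $V_T$ of kept cycles is distributed as a sum of independent Bernoulli$(1/(2t))$ variables, $t\le T$. Its mean is
$$\delta_T=\sum_{t=1}^T\frac1{2t}=\tfrac12\log T+O(1).$$
Thus $\mathcal R_T$ is the top eigenvalue of a small $V_T\times V_T$ Gram matrix.

**Theorem 3.1.** *Suppose that the law of $(\eta_1,\dots,\eta_T)$ is invariant under permutations and under sign changes of individual terms. Then, for all $T\ge1$ and $c\ge0$,*
$$\mathbb P\{\mathcal R_T>c\}\le\mathbb P\{\mathcal S_T>c\}\le2\,\mathbb P\{\mathcal R_T>c\}. \tag{3.2}$$

The hypothesis holds under $H_0$ if the pairs $(Z_t,u_t)$ are i.i.d. and $u_t$ is symmetric given $Z_t$. Arbitrary conditional heteroskedasticity and heavy tails are allowed.

**Corollary 3.1 (Randomization test).** *Compute $\mathcal R_T$ after multiplying the $\eta_t$ by independent random signs, and let $c^*_\alpha$ be its $(1-\alpha/2)$-quantile given the data. Under the hypothesis of Theorem 3.1,*
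$$\mathbb P\{\mathcal S_T>c_\alpha^*\}\le\alpha\qquad\text{and}\qquad\mathbb P\{\mathcal S_T\ge c_\alpha^*\}\ge\alpha/2 .$$

**Remark 3.1 (Optimal constants).** If the $\eta_t$ are independent scalar signs, then $\mathbb P\{\mathcal S_T=T\}=2^{1-T}$ and $\mathbb P\{\mathcal R_T=T\}=2^{-T}$. So for every $T$ the upper bound is attained when $c$ is just below $T$. If the $\eta_t$ are orthonormal vectors with random order and signs, the ratio of the two tails at $c=1/2$ is $1/\mathbb P\{V_T\ge1\}$, which tends to one.

### 3.2 Asymptotic null distribution

For standard Brownian motions $B,B'$ with correlation $\rho$, define
$$\kappa(\rho)=4\int_0^\infty\operatorname{Cov}\Big(\sup_{t\ge0}\{B(t)-t\},\ \sup_{t\ge0}\{B'(t)-bt\}\Big)\,db .$$

**Theorem 3.2.** *Under Assumption 1,*
$$\frac{\mathcal S_T-\lambda_1\delta_T}{\lambda_1\sqrt{\delta_T}}\to_d\max_{z\in\mathbb R^m,\ |z|=1}\mathbb G(z), \tag{3.3}$$
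*where $\mathbb G$ is a continuous centered Gaussian field with covariance $\kappa(z^\top\tilde z)$. If $m=1$, the limit is $\sqrt3\max(\nu_1,\nu_2)$, where $(\nu_1,\nu_2)$ is bivariate standard normal with correlation*
$$\rho_*=2-\frac{2\pi^2}9-\frac23\log2+\frac23\sum_{n\ge2}\frac1{n^2}\log\frac{n^2}{n^2-1}\approx-0.5936. \tag{3.4}$$

In particular, comparing the best weight with the fixed-weight critical value rejects a true null with probability tending to one. Also, although the limit for a fixed weight involves the whole spectrum of $\Lambda$, only $\lambda_1$ and its multiplicity appear in (3.3).

## 4 Computation of feasible critical values

The scale in (3.3) is logarithmic, so we take critical values from Theorem 3.1 instead of from the limit. For i.i.d. $N(0,\Lambda)$ moments, the normalized cycle sums are again i.i.d. $N(0,\Lambda)$. Hence $\mathcal R_T$ has the law of
$$\mathcal W_T(\lambda)=\lambda_{\max}\Big(\sum_{i=1}^{V_T}\xi_i\otimes\xi_i\Big),\qquad \xi_i=(\sqrt{\lambda_j}\,\nu_{ij})_{j\ge1}, \tag{4.1}$$
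where the $\nu_{ij}$ are i.i.d. standard normal and independent of $V_T$. In that model, the $(1-\alpha/2)$-quantile of (4.1) gives a size in $[\alpha/2,\alpha]$ for every $T$. Let $\widehat c_\alpha$ be this quantile computed from estimates $\widehat\lambda_j$.

**Assumption 2.** $\widehat\lambda_j\ge0$, $\ \sum_j\widehat\lambda_j=O_p(1)$, and $\sup_j|\widehat\lambda_j-\lambda_j|=o_p((\log T)^{-1/2})$.

In the proof of his Theorem 4.1, Seo (2026) obtains a uniform eigenvalue error $O_p(\sqrt{h/T})$ under $H_0$ for a kernel estimator with bandwidth $h$. Keep the positive parts of its first $d_T$ eigenvalues and set the rest to zero. Since $\lambda_j\le\operatorname{tr}\Lambda/j$, Assumption 2 then holds whenever $\log T\le d_T=o(\sqrt{T/h})$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for $\alpha\in(0,1)$,*
$$\frac\alpha2\le\liminf_{T\to\infty}\mathbb P\{\mathcal S_T>\widehat c_\alpha\}\le\limsup_{T\to\infty}\mathbb P\{\mathcal S_T>\widehat c_\alpha\}\le\alpha .$$
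*If $m=1$, the probability converges to $\alpha-\mathbb P\{\min(\nu_1,\nu_2)>z_{\alpha/2}\}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.*

At $\alpha=0.05$, the subtracted term is at most $\mathbb P\{\nu_1+\nu_2>2z_{\alpha/2}\}<10^{-5}$. So the factor of two costs almost nothing asymptotically when $\lambda_1$ is simple.

**Remark 4.1 (Power).** Suppose that $\eta_t=f_tb+\eta_t^0$, where $f\in\mathcal K$ may depend on $T$, $b\in\mathcal H$, and Assumptions 1 and 2 hold for $\eta_t^0$. The autocovariances of $\eta^0_t$ are summable, so taking $x=f/|f|$ gives $\mathcal S_T^{1/2}\ge|f|\,\|b\|-O_p(1)$. By Lemma A.6, power tends to one if
$$\liminf|f|^2\|b\|^2/\delta_T>\lambda_1 .$$
Under constant relevance, the search thus costs at most a factor of order $\sqrt{\log T}$ in the detectable deviation. If instead $f_t=1\{t\le T^{1/3}\}$ and $b\ne0$, the drift of every fixed-weight statistic vanishes, while the simultaneous test is consistent.

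## 5 Conclusion

Up to a factor of two in probability, searching all admissible weights costs as much as searching a random linear space of dimension about $\frac12\log T$. This gives a finite-sample test under symmetry and an asymptotically valid test under weak dependence. For a multiple top eigenvalue, we have the covariance of the limit field only as an integral. We have not studied the finite-sample accuracy of the feasible test under dependence.

# Supplement

## A Mathematical appendix

Throughout, $\ell=\log T$, $\Pi$ is the Euclidean projection onto $\mathcal K$, and $C$ denotes constants that do not depend on $T$. A GOE matrix is symmetric, with independent $N(0,2)$ diagonal entries and $N(0,1)$ entries above the diagonal.

### A.1 Known results

**(K1)** Suppose that $n$ real numbers sum to zero and no nonempty proper subset does. Then exactly one cyclic shift has all partial sums $\le0$ (Spitzer, 1956). Suppose instead that no nonempty signed subset sum vanishes. Then the proportion of signed permutations with all partial sums $\le0$ is $\pi_n=\binom{2n}n4^{-n}$ (Sparre Andersen, 1953–54).

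**(K2)** Let $y\in\mathbb R^T$ have partial sums $s_t$, with $s_0=0$. Let $\sigma_t$ be the slopes of the least concave majorant of the points $(t,s_t)$. Then $(\Pi y)_t=(\sigma_t)_+$ (Robertson, Wright and Dykstra, 1988, Ch. 1). Since $\max_t(s_t-at)=\sum_t(\sigma_t-a)_+$, it follows that
$$\Big(\max_{x\in\mathcal K,\ |x|\le1}x^\top y\Big)^2=|\Pi y|^2=2\int_0^\infty\max_{0\le t\le T}(s_t-at)\,da. \tag{A.1}$$
If $x$ must be constant on the cells of a grid, the outer identity holds with $t$ restricted to the grid. For $y\sim N(0,I_T)$, $|\Pi y|^2$ has the chi-bar-squared law $\chi^2_{V_T}$; see Kabluchko, Vysotsky and Zaporozhets (2017) for these weights.

**(K3)** For a standard Brownian motion $B$, the variables $M_\pm(a)=\sup_{t\ge0}\{\pm B(t)-at\}$ are exponential with mean $1/(2a)$. Doob's (1949) formula for two linear boundaries gives
$$\mathbb P\{M_+(a)>x,\ M_-(b)>y\}=\sum_{n\ge1}\{\phi_n(a,b,x,y)+\phi_n(b,a,y,x)\},$$
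where
$$\phi_n(a,b,x,y)=e^{-2n[(na+(n+1)b)x+((n-1)a+nb)y]}-e^{-2((n+1)a+nb)((n+1)x+ny)}.$$

**(K4)** A $C^1$ function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_q\le C_q\|\nabla F\|_q$, with $C_q$ independent of the dimension (Pisier, 1986). We also use the Sudakov–Fernique inequality: of two Gaussian processes with the same mean, the one with larger increment variances has the larger expected supremum.

### A.2 Useful lemmas

**Lemma A.1.** *The supremum of $\|\sqrt Tg_w(\widetilde S)\|^2$ over admissible pairs equals (2.1).*

*Proof.* We have $\sqrt Tg_w(\widetilde S)=\sum_tx_t\eta_t$ with $x_t=C_wF_w(t/T)/\sqrt T$, and $x\in\mathcal K$. For both types of $\mu$,
$$C_w^{-2}=\int_0^1F_w^2\,ds\ge T^{-1}\sum_tF_w(t/T)^2,$$
so $|x|\le1$. Conversely, any unit $x\in\mathcal K$ is obtained by taking $r_i=i/T$ and $w(r_i)=T(x_i-x_{i+1})$, with $x_{T+1}=0$. ∎

For a symmetric matrix $A$ and a closed cone $D$, let
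$$\lambda_D(A)=\max\{x^\top Ax:x\in D,\ |x|=1\},\qquad\lambda_{\{0\}}(A)=-\infty .$$
Let $\mathbb B$ be the group of $T\times T$ signed permutation matrices. Let $\mathcal L$ be the span of the indicator vectors of the kept cycles.

**Lemma A.2.** *Let $A$ be a random symmetric matrix, independent of $\mathcal L$, with $OAO^\top=_dA$ for all $O\in\mathbb B$. Then, for all real $c$,*
$$\mathbb P\{\lambda_{\mathcal L}(A)>c\}\le\mathbb P\{\lambda_{\mathcal K}(A)>c\}\le2\,\mathbb P\{\lambda_{\mathcal L}(A)>c\}.$$

*Proof.* We may assume that $A$ has a density. Otherwise add $\varepsilon$ times an independent GOE matrix and let $\varepsilon\to0$. The inequalities pass to the limit at continuity points, and then to all $c$ by right continuity.

**1. Faces.** Let $\mathbf b=(b_1,\dots,b_k)$, $k\ge0$, be positive integers with $b_0:=T-\sum_{j\geq1} b_j\ge0$. Cut $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_k,I_0$ of these lengths. Let $L_{\mathbf b}$ be the space of vectors that are constant on each of $I_1,\dots,I_k$ and vanish on $I_0$.

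Each $x\in\mathcal K$ is interior to $\mathcal K\cap L_{\mathbf b}$, relative to $L_{\mathbf b}$, for the $\mathbf b$ given by its level sets. The polar cone $\mathcal K^\circ$ consists of the vectors whose partial sums are all $\le0$.

**2. An averaging identity.** The count in this step is the one behind the projection formulas of Drton and Klivans (2010) and Kabluchko (2020). Suppose that to each space $L=OL_{\mathbf b}$ we attach random vectors $x_L\in L$ and $y_L\in L^\perp$ such that:

- (a) $(\lambda_{OL}(A),x_{OL},y_{OL})=_d(\lambda_L(A),Ox_L,Oy_L)$ for all $O\in\mathbb B$;
- (b) their laws give zero mass to every proper subspace of $L$ and of $L^\perp$, respectively.

We claim that, for each interval $J\subset[-\infty,\infty)$,
$$\sum_{\mathbf b}\mathbb P\{\lambda_{L_{\mathbf b}}(A)\in J,\ x_{L_{\mathbf b}}\in\mathcal K,\ y_{L_{\mathbf b}}\in\mathcal K^\circ\}=\mathbb P\{\lambda_{\mathcal L}(A)\in J\}. \tag{A.2}$$

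First average (a) over those $O$ that shift each of $I_1,\dots,I_k$ cyclically and act on $I_0$ by any signed permutation. They fix $L_{\mathbf b}$ pointwise, and $y_{L_{\mathbf b}}$ sums to zero on each of $I_1,\dots,I_k$. By (b) and (K1), the term indexed by $\mathbf b$ equals
$$\frac{\pi_{b_0}}{b_1\cdots b_k}\,p_{\mathbf b},\qquad p_{\mathbf b}=\mathbb P\{\lambda_{L_{\mathbf b}}(A)\in J,\ x_{L_{\mathbf b}}\in\mathcal K\}.$$

Next, almost surely exactly one of the $2^kk!$ ways of reordering the $k$ blocks and changing their signs moves $x_{L_{\mathbf b}}$ into $\mathcal K$. By (a), $2^k\sum_\sigma p_{\sigma\mathbf b}=\mathbb P\{\lambda_{L_{\mathbf b}}(A)\in J\}$, where $\sigma$ runs over the $k!$ reorderings. Hence the left side of (A.2) is
$$\sum_{\mathbf b}\frac{\pi_{b_0}}{2^kk!\,b_1\cdots b_k}\,\mathbb P\{\lambda_{L_{\mathbf b}}(A)\in J\}. \tag{A.3}$$

There are $T!/(b_0!\,b_1\cdots b_k)$ ordered lists of disjoint cycles with lengths $\mathbf b$. The sum of $2^{-\#\text{cycles}}$ over the permutations of the remaining $b_0$ points is $b_0!\,\pi_{b_0}$. So the coefficient in (A.3) is the probability that the kept cycles, listed in random order, have lengths $\mathbf b$. Given these lengths, $\lambda_{\mathcal L}(A)=_d\lambda_{L_{\mathbf b}}(A)$. This proves (A.2).

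**3. Upper bound.** Let $P_L$ be the projection onto $L$, and $A_L=P_LA|_L$. Take $J=(c,\infty)$, so that $L=\{0\}$ plays no role. Let $x_L$ be a unit top eigenvector of $A_L$ multiplied by an independent random sign, and let $y_L=P_{L^\perp}Ax_L$. Then (a) holds. Property (b) holds for a GOE matrix, and therefore for every $A$ with a density.

Let $x$ attain $\lambda_{\mathcal K}(A)$, and let $L=L_{\mathbf b}$ be its space from Step 1. Then $x$ is a local maximizer of the Rayleigh quotient on $L$, so it is a top eigenvector of $A_L$. Thus $\lambda_{\mathcal K}(A)=\lambda_L(A)$ and, almost surely, $x=\pm x_L$.

Differentiating the quotient along $x+tz$, for $z\in\mathcal K$ and $t\downarrow0$, gives
$$Ax-\lambda_L(A)x=\pm y_L\in\mathcal K^\circ,$$
with the same sign. The events corresponding to the two signs have equal probability. A union bound and (A.2) give the upper bound.

**4. Lower bound.** Let $h\sim N(0,I_T)$ be independent of $A$, and put
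$$x_L=(cI-A_L)^{-1}P_Lh,\qquad y_L=P_{L^\perp}(h+Ax_L).$$
The inverse exists almost surely, and (a) holds. Given $A$, the pair $(x_L,y_L)$ is an invertible linear image of $h$, so (b) holds.

On the event $\lambda_{\mathcal K}(A)<c$, the function
$$x\mapsto2h^\top x-x^\top(cI-A)x$$
tends to $-\infty$ as $|x|\to\infty$ in $\mathcal K$. It therefore has a maximizer $x\in\mathcal K$. Let $L=L_{\mathbf b}$ be its space from Step 1.

The second-order condition within $L$ gives $\lambda_L(A)\le c$, and almost surely the inequality is strict. The first-order conditions say that $h-(cI-A)x$ lies in $L^\perp\cap\mathcal K^\circ$. This forces $x=x_L$ and $y_L\in\mathcal K^\circ$.

A union bound and (A.2) with $J=[-\infty,c)$ give $\mathbb P\{\lambda_{\mathcal K}(A)<c\}\le\mathbb P\{\lambda_{\mathcal L}(A)<c\}$ for every $c$. Take right limits in $c$ and pass to complements. ∎

Let $\mathcal S_T^G$ denote the statistic (2.1) for i.i.d. $N(0,\Lambda)$ moments.

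**Lemma A.3.** *Under Assumption 1, for each $\tau>0$ and uniformly in $c$,*
$$\mathbb P\{\mathcal S^G_T>c+\tau\sqrt\ell\}-o(1)\le\mathbb P\{\mathcal S_T>c\}\le\mathbb P\{\mathcal S^G_T>c-\tau\sqrt\ell\}+o(1).$$

*Proof.* **1. Martingale approximation.** We use Gordin's (1969) decomposition. With $\mathcal F_t=\sigma(e_s:s\le t)$, we have $\|\mathbb E[\eta_{t+j}\mid\mathcal F_t]\|_p\le\beta_j$. Hence $\zeta_t=\sum_{j\ge1}\mathbb E[\eta_{t+j}\mid\mathcal F_t]$ lies in $L^p$, and $d_t=\eta_t+\zeta_t-\zeta_{t-1}$ is a stationary martingale difference sequence with covariance $\Lambda$. Burkholder's inequality in $\mathcal H$ gives
$$\Big\|\max_{t\le n}\|U_t\|\Big\|_p\le C\sqrt n. \tag{A.4}$$

For an interval $J$ of integers, let $Y_J$ be $\sum_{t\in J}d_t$, recomputed after replacing all innovations before $J$ by a fresh independent copy. The $Y_J$ for disjoint intervals are independent. Each is centered, has covariance $|J|\Lambda$, and satisfies
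$$\|Y_J\|_p\le C|J|^{1/2},\qquad\Big\|Y_J-\sum_{t\in J}\eta_t\Big\|_p\le2\|\zeta_0\|_p+\sum_j\beta_j\le C. \tag{A.5}$$

**2. A coarse grid.** Put $\varepsilon=\ell^{-4p/(p-2)}$, and let $K$ be a large constant to be fixed below. For large $T$, choose integers $0=n_0<\dots<n_N=T$ with $n_1=\lceil\ell^K\rceil$ and
$$\varepsilon n_{i-1}\le n_i-n_{i-1}\le5\varepsilon n_{i-1}\qquad(i\ge2).$$
Then $N\to\infty$, and $N=O(\ell/\varepsilon)$ whatever the value of $K$. Let $\mathcal S'_T$ be the maximum in (2.1) over those $x$ that are constant on the cells. By (A.4) and union bounds over dyadic ranges and over cells,
$$\Omega_1:=\max_{t\le T}\frac{\|U_t\|}{\sqrt t}=O_p(\ell^{1/p}),$$
$$\Omega_2:=\max_{i\ge2}\ \max_{n_{i-1}<t\le n_i}\frac{\|U_t-U_{n_{i-1}}\|}{\sqrt{n_{i-1}}}=O_p(N^{1/p}\varepsilon^{1/2})=O_p(\ell^{1/p-2}).$$

Apply (A.1) to $s_t=\langle U_t,v\rangle$ with $\|v\|=1$. For fixed $a$, consider the loss from restricting $t$ to the grid. There is no loss unless the maximum is positive.

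If the maximizer $t$ exceeds $n_1$, then $at<\Omega_1\sqrt t$, and in particular $a<\Omega_1$. Moving back to the preceding grid point loses at most $\Omega_2\min(\sqrt T,\Omega_1/a)$. If $t\le n_1$, the loss is at most $\max_{0\le t\le n_1}(\|U_t\|-at)$.

Neither bound involves $v$. Integrating over $a$ and taking suprema over $v$ gives
$$0\le\mathcal S_T-\mathcal S_T'\le\Omega_1\Omega_2(2+\ell)+\sum_{j\ge0:\,2^j\le n_1}2^{-j}\max_{t\le2^{j+1}}\|U_t\|^2=O_p(\log\ell).$$
The same bound holds for the Gaussian sequence.

**3. Lindeberg replacement.** Let $\xi\in\mathcal H^N$ collect the cell sums, each divided by the square root of its cell length. Then $\mathcal S_T'=\lambda_D(\Gamma(\xi))$, where $\Gamma(\xi)$ is the Gram matrix and $D\subset\mathbb R^N$ is a nonrandom cone. The square root of this function is 1-Lipschitz in $\xi$, and $\|\xi\|^2=O_p(N)$.

Let $q=\lfloor(\varepsilon\ell^K)^{1/4}\rfloor$, so that every cell has length at least $q^4$. Cut each cell into $q$ nearly equal intervals $J$, and replace their sums by the $Y_J$. By (A.5), each $\xi_i$ changes by at most $C/q$ in $L^p$. So $\mathcal S'_T$ changes by $O_p(N/q)$.

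The new vector is a sum of $Nq$ independent centered terms, each of $L^p$ norm at most $Cq^{-1/2}$. Replacing them by Gaussian terms with the same covariances produces $N$ independent $N(0,\Lambda)$ coordinates.

Let $W$ be an $N\times N$ GOE matrix. Let $\chi$ be a smooth cutoff equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define
$$f(\xi)=\chi(\|\xi\|^2/N^2)\ \mathbb P_W\{\lambda_D(\Gamma(\xi)+W/N)>c\}.$$
Gaussian smoothing of an indicator at scale $1/N$ has $j$th derivative of norm $O(N^j)$. The map $\Gamma$ is quadratic, with derivative $O(N)$ on the support of $f$. Hence the first three Fréchet derivatives of $f$ are $O(N^6)$, uniformly in $c$.

The second-order Taylor remainder for an increment $u$ is therefore at most $CN^6\|u\|^p$. The $Nq$ replacements change $\mathbb Ef$ by $O(N^7q^{1-p/2})$. Fix $K$ so large that this quantity and $N/q$ tend to zero. The cutoff equals one with probability tending to one, and $W/N$ changes $\lambda_D$ by $O_p(1)$. Together with Step 2, this proves the lemma. ∎

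**Lemma A.4.** *Fix $d$, and let $G$ be a $T\times d$ standard Gaussian matrix. Put*
$$Q_T(z)=|\Pi Gz|^2,\qquad\mathbb G_T(z)=(Q_T(z)-\delta_T)/\sqrt{\delta_T}.$$
*Then $\mathbb G_T\to_d\mathbb G$ in the space of continuous functions on the unit sphere of $\mathbb R^d$, and $\sup_{|z|=1}|\mathbb G_T(z)|$ is bounded in $L^2$.*

*Proof.* **1. Finite-dimensional limits.** Realize the rows of $G$ as unit-time increments of a $d$-dimensional Brownian motion. Write $B_z$ for its component along a unit vector $z$, and $M_z(a)=\sup_{t\ge0}\{B_z(t)-at\}$. Set
$$\bar Q_T(z)=2\int_{T^{-1/2}}^1M_z(a)\,da=\int_0^{\ell/2}Y_z(s)\,ds,\qquad Y_z(s)=2e^{-s}M_z(e^{-s}).$$

Let $Q_T'(z)$ be the integral (A.1) for $Q_T(z)$, restricted to $T^{-1/2}\le a\le1$. Then $Q_T'\le\min(Q_T,\bar Q_T)$, and
$$\mathbb E(Q_T-Q_T')\le2T^{-1/2}\,\mathbb E\sup_{t\le T}B_z(t)+2\sum_{t\ge1}\int_1^\infty\mathbb E(B_z(t)-at)_+\,da\le C.$$
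Since $\mathbb EQ_T=\delta_T$ and $\mathbb E\bar Q_T=\ell/2$, we obtain $\mathbb E|Q_T(z)-\bar Q_T(z)|\le C$.

By Brownian scaling, the processes $Y_z$ are jointly stationary. Define $Y_z^{(r)}$ in the same way, with $M_z(a)$ replaced by
$$\sup_{e^{-r}\le a^2t\le e^r}\{B_z(t)-B_z(e^{-r}a^{-2})-at\}.$$
At $a=1$, this differs from $M_z(1)$ by at most
$$2\sup_{t\le e^{-r}}|B_z(t)|+e^{-r}+(M_z(1/2)-e^r/2)_+ .$$
Hence $\|Y_z(s)-Y_z^{(r)}(s)\|_2\le Ce^{-r/2}$.

The variable $Y_z^{(r)}(s)$ depends only on the Brownian increments in $[e^{2s-r},e^{2s+r}]$. So these processes are jointly stationary and $r$-dependent, and their integrals satisfy the multivariate central limit theorem.

The autocovariance of $Y_z-Y_z^{(r)}$ is $O(e^{-r})$ at lags $|s|\le r$. At larger lags it is $O(e^{-|s|/2})$, as one sees by approximating $Y_z$ with $Y_z^{(|s|)}$. Its absolute integral therefore tends to zero as $r\to\infty$. The central limit theorem thus extends to the $Y_z$, with limiting covariance
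$$\int_{\mathbb R}\operatorname{Cov}(Y_z(0),Y_{\tilde z}(s))\,ds=\kappa(z^\top\tilde z).$$

**2. Tightness.** Fix $q\ge2$ and unit vectors $z,\tilde z$. The gradient of $Q_T(z)$ with respect to $G$ is $2(\Pi Gz)z^\top$. Gaussian concentration gives $\|\Pi Gz\|_q\le C_q\sqrt{\delta_T}$.

For $u\in\mathbb R^d$, let $u_\perp$ be its component orthogonal to $z$. Then
$$(\Pi Gz)^\top Gu=(z^\top u)\,Q_T(z)+(\Pi Gz)^\top Gu_\perp .$$
Since $Gu_\perp$ is independent of $Gz$, this has $L^{q/2}$ norm at most $C_q\delta_T|u|$. A projection onto a convex set satisfies
$$|\Pi Gz-\Pi G\tilde z|^2\le(\Pi Gz-\Pi G\tilde z)^\top G(z-\tilde z).$$
It follows that $\|\Pi Gz-\Pi G\tilde z\|_q\le C_q(\delta_T|z-\tilde z|)^{1/2}$. By (K4),
$$\|\mathbb G_T(z)\|_q\le C_q,\qquad\|\mathbb G_T(z)-\mathbb G_T(\tilde z)\|_q\le C_q|z-\tilde z|^{1/2}.$$
Kolmogorov's criterion with $q>2d$ gives tightness and the $L^2$ bound. ∎

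**Lemma A.5.** *$\kappa(1)=3$ and $\kappa(-1)=3\rho_*$.*

*Proof.* We have $Q_T(z)\sim\chi^2_{V_T}$ and $(V_T-\delta_T)/\sqrt{\delta_T}\to_dN(0,1)$. So $\mathbb G_T(z)\to_dN(0,3)$, and $\kappa(1)=3$.

Integrating (K3) over $x,y>0$ gives
$$4\,\mathbb E[M_+(a)M_-(b)]=\sum_{n\ge1}\{\varphi_n(a,b)+\varphi_n(b,a)-\psi_n(a,b)-\psi_n(b,a)\},$$
where
$$\varphi_n(a,b)=\frac1{n^2(na+(n+1)b)((n-1)a+nb)},\qquad\psi_n(a,b)=\frac1{n(n+1)((n+1)a+nb)^2}.$$
Set $a=1$, subtract $4\,\mathbb EM_+(1)\,\mathbb EM_-(b)=1/b$, and integrate over $b>0$. There are three kinds of terms.

- The two $\varphi_1$ terms and $-1/b$ add up to $\frac1{b+2}-\frac2{1+2b}$, whose integral is $-2\log2$.
- For $n\ge2$, each $\varphi_n$ term has integral $n^{-2}\log\{n^2/(n^2-1)\}$.
- Each $\psi_n$ term has integral $n^{-2}(n+1)^{-2}$, and $\sum_{n\ge1}n^{-2}(n+1)^{-2}=\pi^2/3-3$.

All these series converge absolutely, which justifies the interchanges. The total is three times (3.4). ∎

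Let $\Xi_m=\nu+\lambda_{\max}(W_m)$, where $\nu$ is standard normal and $W_m$ is an independent $m\times m$ GOE matrix. This variable has a positive density. Let $x_\alpha$ be its $(1-\alpha/2)$-quantile.

**Lemma A.6.** *We have $(\mathcal W_T(\lambda)-\lambda_1\delta_T)/(\lambda_1\sqrt{\delta_T})\to_d\Xi_m$. Under Assumption 2,*
$$(\widehat c_\alpha-\lambda_1\delta_T)/(\lambda_1\sqrt{\delta_T})\to_px_\alpha .$$

*Proof.* Take any nonrandom sequence $\widehat\lambda$ that satisfies Assumption 2, and use it in (4.1). Identify $\Lambda$ with $\operatorname{diag}(\lambda_j)$. Given $V_T=k\ge1$, write
$$\frac1k\sum_{i\le k}\xi_i\otimes\xi_i=\operatorname{diag}(\widehat\lambda_j)+k^{-1/2}E_k=\Lambda+\Delta.$$
Then $\mathbb E\|E_k\|_{HS}^2\le2(\sum_j\widehat\lambda_j)^2$, so $\|\Delta\|_{op}=O_p(\ell^{-1/2})$.

Since $\lambda_1>\lambda_{m+1}$, a Schur complement gives
$$\lambda_{\max}(\Lambda+\Delta)=\lambda_1+\lambda_{\max}(\Delta_{11})+O(\|\Delta\|_{op}^2),$$
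where $\Delta_{11}$ is the leading $m\times m$ block. The corresponding block of $E_k$ converges in law to $\lambda_1W_m$ as $k,T\to\infty$. Combined with the central limit theorem for $V_T$, this gives the limit $\Xi_m$, and hence convergence of the standardized quantile to $x_\alpha$.

This holds along every such nonrandom sequence, so it holds in probability under Assumption 2. ∎

### A.3 Proofs

*Proofs of Theorem 3.1 and Corollary 3.1.* Apply Lemma A.2 to $A=(\langle\eta_s,\eta_t\rangle)_{s,t\le T}$. Then $\lambda_{\mathcal K}(A)=\mathcal S_T$. The vectors $|\gamma|^{-1/2}1_\gamma$ form an orthonormal basis of $\mathcal L$, so $\max(\lambda_{\mathcal L}(A),0)=\mathcal R_T$. This proves (3.2).

For the corollary, fix the data and apply (3.2) to a uniformly random signed permutation of them. This operation leaves $c^*_\alpha$ unchanged, and the corresponding $\mathcal R_T$ has the law that defines $c_\alpha^*$. Use the upper bound at $c=c_\alpha^*$ and the lower bound as $c\uparrow c_\alpha^*$. The second claim is trivial on the event $c_\alpha^*=0$. Finally, average over the data and use the invariance of their law. ∎

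*Proof of Theorem 3.2.* By Lemma A.3, we may take the $\eta_t$ to be i.i.d. $N(0,\Lambda)$. By scaling, let $\lambda_1=1$. Write $\eta_t=(g_t,\eta_t^\perp)$ and $v=(v^\parallel,v^\perp)$, where the first components lie in the top eigenspace, identified with $\mathbb R^m$. Let $\mathcal S_T^\parallel\le\mathcal S_T$ be the statistic computed from the $g_t$ alone. By Lemma A.4, it satisfies (3.3). It therefore suffices to show that
$$\mathbb E\,\mathcal S_T^{1/2}-\mathbb E\,(\mathcal S_T^\parallel)^{1/2}\to0. \tag{A.6}$$

We have
$$\mathcal S_T^{1/2}=\sup_{x,v}\Big\{\sum_tx_t\langle g_t,v^\parallel\rangle+\sum_tx_t\langle\eta_t^\perp,v^\perp\rangle\Big\},$$
where the supremum is over unit vectors $x\in\mathcal K$ and $v\in\mathcal H$. Condition on the $g_t$, and put $a=\Lambda^{1/2}v^\perp$. As in the Chevet–Gordon comparison (Gordon, 1985), replace the second sum by
$$\|a\|\,x^\top g'+\langle\zeta,v^\perp\rangle,$$
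where $g'\sim N(0,I_T)$ and $\zeta=_d\eta_1^\perp$ are independent of each other and of the $g_t$.

This increases the variance of the increment between $(x,v)$ and $(\tilde x,\tilde v)$ by
$$\|a-\tilde a\|^2-2x^\top\tilde x\,(\|a\|\|\tilde a\|-\langle a,\tilde a\rangle)\ge(\|a\|-\|\tilde a\|)^2\ge0.$$
Let $G$ have rows $(g_t,g'_t)\in\mathbb R^{m+1}$, and put $z_v=(v^\parallel,\|a\|)$. The Sudakov–Fernique inequality gives
$$\mathbb E\,\mathcal S_T^{1/2}\le\mathbb E\sup_{\|v\|=1}\big\{|\Pi Gz_v|+\|\zeta\|\,\|v^\perp\|\big\}.$$

The function $D_T(z)=|\Pi Gz|-\sqrt{\delta_T}\,|z|$ is positively homogeneous. On the unit sphere, $|D_T|\le|\mathbb G_T|$, and $D_T=\mathbb G_T/2+o_p(1)$ uniformly. By Lemma A.4, $D_T$ is therefore asymptotically equicontinuous on the unit ball, and $\sup|D_T|$ is bounded in $L^2$. Let $\omega_T$ be its modulus of continuity on the ball.

If $\|v^\perp\|=s$, then $|z_v|\le1-(1-\lambda_{m+1})s^2/2$, and $z_v$ is within $2s$ of the unit sphere of $\mathbb R^m\times\{0\}$. The maximum of $|\Pi Gz|$ on that sphere is $(\mathcal S_T^\parallel)^{1/2}$. Thus the left side of (A.6) is at most
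$$\mathbb E\sup_{0\le s\le1}\Big\{\omega_T(2s)+s\|\zeta\|-\tfrac12(1-\lambda_{m+1})\sqrt{\delta_T}\,s^2\Big\}.$$
Since $\lambda_{m+1}<1$, this supremum tends to zero in probability. It is also bounded in $L^2$, so (A.6) follows.

For $m=1$ the sphere is $\{-1,1\}$, and Lemma A.5 identifies the limit. ∎

*Proof of Theorem 4.1.* Let $\mathbb G^*$ denote the limit in (3.3). Apply Theorem 3.1 to Gaussian moments, and pass to the limit using Theorem 3.2 and Lemma A.6. This gives
$$\mathbb P\{\Xi_m>x\}\le\mathbb P\{\mathbb G^*>x\}\le2\,\mathbb P\{\Xi_m>x\}\qquad\text{for all }x.$$
By the same two results, every limit point of $\mathbb P\{\mathcal S_T>\widehat c_\alpha\}$ lies between $\mathbb P\{\mathbb G^*>x_\alpha\}\ge\alpha/2$ and $\mathbb P\{\mathbb G^*\ge x_\alpha\}\le\alpha$.

If $m=1$, then $\Xi_1\sim N(0,3)$ and $x_\alpha=\sqrt3\,z_{\alpha/2}$. The limit is then $\mathbb P\{\max(\nu_1,\nu_2)>z_{\alpha/2}\}$, which equals the stated expression. ∎

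## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20, 651–682.

Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* 85, 732–765.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.

Drton, M. and Klivans, C. J. (2010). A geometric interpretation of the characteristic polynomial of reflection arrangements. *Proc. Amer. Math. Soc.* 138, 2873–2887.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *J. Econometrics* 186, 465–476.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

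Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11, 328–345.

Kabluchko, Z. (2020). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. arXiv:2008.06719.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27, 880–918.

Kuriki, S. (2005). Asymptotic distribution of inequality-restricted canonical correlation with application to tests for independence in ordered contingency tables. *J. Multivariate Anal.* 94, 420–449.

Magnusson, L. M. and Mavroeidis, S. (2014). Identification using stability restrictions. *Econometrica* 82, 1799–1851.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

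Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Sparre Andersen, E. (1953–54). On the fluctuations of sums of random variables, I and II. *Math. Scand.* 1, 263–285; 2, 195–223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.

Taylor, J. E. and Worsley, K. J. (2008). Random fields of multivariate test statistics, with applications to shape analysis. *Ann. Statist.* 36, 1–27.

Wu, W. B., Woodroofe, M. and Mentz, G. (2001). Isotonic regression: another look at the changepoint problem. *Biometrika* 88, 793–804.
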